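# Limits of Fair Attribution for Non-Monotone Subadditive Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In fair attribution, a buyer with a budget selects sellers and pays them in proportion to their Shapley values. Balkanski and Singer showed that this costs the buyer a factor of at most 3 for every submodular utility, monotone or not. They asked what happens for general subadditive utilities, and conjectured that their guarantees survive when each group of sellers has its own budget. We address both problems.

For subadditive utilities on $n$ sellers, with monotonicity not assumed, the price of fairness is $\Theta(\log n)$. It is $(1+o(1))\ln n$ when the budget far exceeds the costs. With a separate budget for each of several disjoint groups, it rises to $\sqrt n$ up to logarithmic factors. Both lower bounds are unconditional, and both use non-monotone functions. For submodular utilities, we show that the conjecture holds for disjoint groups and fails for overlapping ones.

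## 1 Introduction

A buyer who knows what her sellers' goods cost can pick the best affordable set and reimburse each seller. Such payments may have little to do with what each seller contributes. Balkanski and Singer [3] proposed dividing the budget according to Shapley values [13] instead. A set can then be bought only if every member's share covers her cost. The *price of fairness* is the factor by which this restriction lowers the buyer's utility.

This price is exactly 3 for submodular utilities, and it is unbounded when two sellers can be perfect complements [3]. Between these cases lie the subadditive utilities, for which [3] gives only the trivial bound of $n$ and leaves the problem open. The same paper considers a buyer with one budget per group of sellers, where fairness is required only within groups. It conjectures that this *local fairness* is no more expensive than fairness with one budget. We study the following question.

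*How far beyond submodular utilities and a single budget does fair attribution remain cheap?*

### 1.1 Obstacles to Shapley fairness

The model of [3] does not assume that utilities are monotone, and its main theorem covers non-monotone submodular functions. We work in the same generality.

**Example: the weakest member.** Suppose that seller $i\in\{1,\dots,n\}$ has quality $i/n$ and supplies one unit of utility. A team of $s<r$ sellers also earns a bonus of $r-s$ times the quality of its weakest member. Teams of size at least $r$ earn no bonus, so their utility is simply their size.

The Shapley value of a seller in a large team still depends on the small subteams. The weakest member spoils the bonus of every subteam she joins, and these losses add up to a harmonic sum. For a suitable $r\approx n/\ln n$, her Shapley value is negative in *every* team of size at least $r$. No budget is large enough to buy such a team fairly.

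**Many budgets.** With one budget, a set is infeasible only when someone's Shapley value is small compared with the whole set's utility. With many budgets, a single large value can also be fatal, since it absorbs the budget of its group. We exploit this to obtain a polynomial lower bound.

### 1.2 Main results

Let $H_n=1+\frac12+\dots+\frac1n$. Our first result determines the price of fairness for general subadditive utilities.

**Theorem 1.** *For every $n\ge 11$ there is a non-monotone subadditive function on $n$ agents whose price of fairness is at least $\ln n-\ln\ln n-2$, for all costs and budgets under which the set of all agents is affordable. Conversely, every subadditive function has price of fairness at most $4H_n+1$. The price is at most $H_n/(1-\rho)$ if an optimal unfair solution uses at most a fraction $\rho<1$ of the budget.*

The two bounds have the same leading constant as $\rho\to0$. Large markets, uniform costs and independent randomization each improve the submodular ratio in [3], but none of them removes this lower bound.

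Our second result shows that splitting the budget raises the price from logarithmic to polynomial.

**Theorem 2.** *For disjoint groups and subadditive, not necessarily monotone, functions on $n$ agents, the worst-case price of local fairness is $\Omega(\sqrt n/\log^* n)$ and $O(\sqrt n\log n)$. For square $n$, the lower bound is attained by a non-monotone function with unit costs and $\sqrt n$ groups, each with $\sqrt n$ agents and budget $\sqrt n$.*

The $\log^* n$ comes from a published Ramsey bound [11]. With the local lemma in its place, the same proof gives $\Omega(\sqrt n/\log n)$.

For submodular utilities and disjoint groups there is no such increase, as conjectured in [3].

**Theorem 3.** *For disjoint groups and any submodular function, the price of local fairness is at most 3. It is at most $2+\theta$ in a $\theta$-large market, and at most 2 with uniform costs in each group or with randomization. If groups may overlap, the price can be $n$ even for an additive function.*

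These results concern the existence of fair solutions. Our mechanisms use an optimal unfair solution and exact Shapley values, and our lower bounds make no computational assumptions. We do not claim either subadditive lower bound for monotone functions.

### 1.3 Paper organization

Section 2 gives the model and Section 3 recalls the potential of the Shapley value. Section 4 proves Theorem 1, and Section 5 extends its lower bound to the special cases of [3]. Section 6 treats multiple budgets and proves Theorems 2 and 3. Section 7 lists open questions.

### 1.4 Related work

The closest work is [3], from which we take the model, both problems, and the idea of sieving an optimal solution. We know of no earlier bounds for general subadditive utilities other than 3 and $n$, and of no earlier resolution of the conjecture.

Anagnostides et al. [2] study the game induced by Shapley payments and other rules when sellers choose whether to participate. For monotone submodular utilities and Shapley payments, they show that pure equilibria may not exist, and that coarse correlated equilibria lose a factor approaching 2 in large markets. They also prove lower bounds for XOS utilities with polynomially many value queries, and for the worst equilibrium with non-monotone submodular utilities. Our lower bounds apply to the best fair solution and allow unlimited computation. Feldman et al. [8] prove an $\Omega(\sqrt n)$ price of equal pay for subadditive rewards in contracts, where payments must induce hidden effort.

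Our main tool is the potential of Hart and Mas-Colell [9]. Charging the removal of agents to this potential is a standard technique in cost sharing [10, 12], and Dobzinski and Ovadia [7] use the potential for subadditive costs. We use its description by random partitions, due to Casajus [4]; see also [5]. The construction in Section 6 breaks symmetry with a coloring, in the spirit of deterministic coin tossing [6].

## 2 Preliminaries

**Setup.** The agents are $N=[n]=\{1,\dots,n\}$. The buyer has a budget $B>0$ and a utility $f:2^N\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. Agent $i$ has a known cost $c_i\in[0,B]$, and $c(S)=\sum_{i\in S}c_i$. We write $S\cup i$ and $S\setminus i$ for adding and removing one agent.

The function $f$ is *subadditive* if $f(S\cup T)\le f(S)+f(T)$ for all $S,T$. It is *submodular* if $f(S\cup i)-f(S)\ge f(T\cup i)-f(T)$ whenever $S\subseteq T$ and $i\notin T$.

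**Shapley fairness.** For $i\in S$, the Shapley value $\phi_i(S)$ is the expectation of $f(T\cup i)-f(T)$, where $T$ is the set of predecessors of $i$ in a uniformly random order of $S$. These values sum to $f(S)$. A set $S$ of positive utility is *feasible* if
$$\frac{B\,\phi_i(S)}{f(S)}\ge c_i\qquad\text{for all }i\in S.$$

**Local fairness.** This notion is described informally in [3, Section 7.2], and we formalize it as follows. The agents are partitioned into groups $G_1,\dots,G_m$ with budgets $B_j>0$, and $c_i\le B_j$ for $i\in G_j$. Write $S_j=S\cap G_j$. A set $S$ is *locally feasible* if every group $j$ has a *rate* $\gamma_j>0$ with
$$\gamma_j\phi_i(S)\ge c_i\ \text{ for all }i\in S_j,\qquad \sum_{i\in S_j}\gamma_j\phi_i(S)\le B_j. \tag{1}$$
Agent $i\in S_j$ is paid $\gamma_j\phi_i(S)$. Contributions are thus measured in the whole solution and compared only within a group. For one group and $f(S)>0$, this is the same as feasibility.

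**Approximation.** A set is *affordable* if its cost in each group is within that group's budget. An optimal unfair solution $S^*$ is an affordable set of maximum utility, and we assume $f(S^*)>0$. The price of fairness is $f(S^*)$ divided by the largest utility of a feasible set. The price of local fairness is defined in the same way.

**Large markets and randomization.** Following [3], a market is *$\theta$-large* if $B_j\ge(1+1/\theta)c_i$ for all $j$ and $i\in G_j$. A *randomized solution* is a vector $x\in[0,1]^N$. It selects a set $X$ containing each $i$ independently with probability $x_i$. Put
$$F(x)=\mathbb E[f(X)],\qquad \psi_i(x)=\mathbb E[\phi_i(X\cup i)].$$
The expected contribution of $i$ is $x_i\psi_i(x)$, and these contributions sum to $F(x)$. Both notions of feasibility extend by replacing $f(S)$, $\phi_i(S)$ and $c_i$ with $F(x)$, $x_i\psi_i(x)$ and $x_ic_i$.

## 3 The potential of the Shapley value

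We use the following theorem both to analyze a mechanism and to build a function with prescribed Shapley values.

**Lemma 1** (Hart and Mas-Colell [9])**.** *For every $f:2^N\to\mathbb R$ with $f(\emptyset)=0$, there is a unique $P:2^N\to\mathbb R$ with $P(\emptyset)=0$ and*
$$\sum_{i\in S}\big(P(S)-P(S\setminus i)\big)=f(S)\qquad\text{for all }S.$$
*It satisfies $\phi_i(S)=P(S)-P(S\setminus i)$ and*
$$P(S)=\sum_{\emptyset\ne T\subseteq S}\frac{(|T|-1)!\,(|S|-|T|)!}{|S|!}\,f(T).$$

Dobzinski and Ovadia [7] show that $P\ge f/2$ for monotone subadditive functions. Casajus's description of $P$ [4] gives the following form.

**Lemma 2.** *If $f$ is subadditive, then $P(S)\ge f(S)$ for all $S$.*

*Proof.* The coefficient of $f(T)$ in Lemma 1 is the probability that $T$ is the set of elements of a cycle in a uniformly random permutation of $S$. Hence $P(S)$ is the expected total utility of the cycles. The cycles partition $S$, so this total is always at least $f(S)$. ∎

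## 4 Fair optimization with one budget

We first analyze the example from the introduction, and then give a mechanism that matches it.

### 4.1 The lower bound

Let $n\ge11$. For a positive integer $r$, define
$$D(r)=\sum_{t=1}^{r-1}\frac{r-t}{t+1}=(r+1)H_r-2r.$$
Fix the least $r$ with $D(r)\ge n+1$. Since $H_n>3$, we have $D(n)\ge n+1$, so $2\le r\le n$. Let $w_t=\max\{r-t,0\}$, and for nonempty $S$ define
$$f(S)=|S|+w_{|S|}\cdot\frac{\min S}{n}. \tag{2}$$

The second term is nonnegative and cannot increase when a nonempty set is enlarged. It is therefore subadditive, and so is $f$. Note also that
$$f(S)\le\max\{r,|S|\},\qquad f(N)=n. \tag{3}$$

**Lemma 3.** *If $|S|\ge r$ and $a=\min S$, then $\phi_a(S)\le-1/n$.*

*Proof.* Let $s=|S|$. In a random order of $S$, the number $t$ of predecessors of $a$ is uniform on $\{0,\dots,s-1\}$. Given $t$, the predecessors form a uniformly random $t$-subset $T$ of $S\setminus a$.

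The $\ell$-th smallest element of $S\setminus a$ is at least $a+\ell$. For $t\ge1$, the minimum of a random $t$-subset of $[s-1]$ has expectation $s/(t+1)$. Thus $\mathbb E[\min T]\ge a+s/(t+1)$, while $\min(T\cup a)=a$. It follows that
$$\phi_a(S)\le 1+\frac1{sn}\left[\sum_{t=0}^{s-1}w_{t+1}\,a-\sum_{t=1}^{s-1}w_t\Big(a+\frac{s}{t+1}\Big)\right]
=1+\frac{a\,w_s}{sn}-\frac1n\sum_{t=1}^{s-1}\frac{w_t}{t+1}.$$
Since $s\ge r$, we have $w_s=0$ and the last sum equals $D(r)\ge n+1$. ∎

**Lemma 4.** *If $c(N)\le B$, the price of fairness of (2) is at least $n/r\ge\ln n-\ln\ln n-2$.*

*Proof.* A feasible set has no negative Shapley value. By Lemma 3 it has fewer than $r$ agents, so by (3) its utility is at most $r$. The set $N$ is affordable and has utility $n$.

By minimality of $r$, we have $D(r-1)=rH_{r-1}-2(r-1)<n+1$. Hence $y=n/r$ satisfies
$$y>H_{r-1}-2\ge\ln r-2=\ln n-\ln y-2.$$
This gives the claim when $y\le\ln n$, and the claim is immediate otherwise. ∎

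When costs are positive, replacing negative Shapley values by zero does not help, since the weakest member is then paid nothing.

### 4.2 A matching mechanism

The SIEVE mechanism of [3] relies on Shapley values dominating marginal contributions, which can fail without submodularity. Our mechanism instead requires each remaining agent to clear a price for her cost by a margin $\delta/|S|$. These margins sum to at most $\delta H_n$ over all removals, and they certify utility at least $\delta$ on termination.

> **Algorithm 1: HARMONIC-SIEVE**
>
> **Input:** a set $U$ and a number $\lambda\ge0$ with $f(U)>\lambda c(U)$.
>
> 1. Set $\delta\leftarrow (f(U)-\lambda c(U))/H_n$ and $S\leftarrow U$.
> 2. While some $i\in S$ has $\phi_i(S)<\lambda c_i+\delta/|S|$, remove one such $i$.
> 3. Return $S$.

**Lemma 5.** *For subadditive $f$, the output satisfies $f(S)\ge\delta$ and $\phi_i(S)>\lambda c_i$ for all $i\in S$.*

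*Proof.* By Lemma 1, removing $i$ from $S$ lowers the potential by $\phi_i(S)$. If every agent were removed, summing over the removals would give
$$P(U)<\lambda c(U)+\delta H_{|U|}\le f(U),$$
contrary to Lemma 2. So the output is nonempty, and each of its agents has $\phi_i(S)\ge\lambda c_i+\delta/|S|$. Summing over $S$ gives $f(S)\ge\delta$. ∎

Call $U$ *undominated* if $f(T)\le f(U)$ for every $T\subseteq U$.

**Lemma 6.** *Let $f$ be subadditive, and let $U$ be undominated with $f(U)>0$ and $c(U)<B$. Then $U$ contains a feasible set of utility at least $(1-c(U)/B)\,f(U)/H_n$.*

*Proof.* Run Algorithm 1 with $\lambda=f(U)/B$. Lemma 5 gives the bound on the utility. For $i\in S$ it also gives $B\phi_i(S)/f(S)\ge c_if(U)/f(S)\ge c_i$. ∎

*Proof of Theorem 1.* The lower bound is Lemma 4. Every subset of $S^*$ is affordable, so $S^*$ is undominated, and Lemma 6 gives the bound $H_n/(1-\rho)$.

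For the general bound, let $V=f(S^*)$ and $v=\max_{i\in S^*}f(\{i\})$. A singleton of positive utility is feasible, so we may assume $v<V/(4H_n+1)$. Put $\tau=(V-v)/2>0$.

Let $U$ be an inclusion-minimal subset of $S^*$ with $f(U)\ge\tau$. Minimality and subadditivity give $f(U)<\tau+v$. Therefore
$$f(S^*\setminus U)\ge V-f(U)>\tau.$$
Let $U'$ be an inclusion-minimal subset of $S^*\setminus U$ with $f(U')\ge\tau$. Both $U$ and $U'$ are undominated. They are disjoint subsets of $S^*$, so one of them costs at most $B/2$. By Lemma 6, that one contains a feasible set of utility at least
$$\frac{\tau}{2H_n}=\frac{V-v}{4H_n}\ge\frac{V}{4H_n+1}.\qquad∎$$

## 5 Special cases

### 5.1 Large markets and uniform costs

Lemma 4 assumes only that $c(N)\le B$. We may therefore take unit costs and any $B\ge\max\{n,1+1/\theta\}$. The lower bound then holds with uniform costs in a $\theta$-large market, for any $\theta>0$.

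### 5.2 Randomization

**Lemma 7.** *For the function (2) with $c(N)\le B$, every feasible randomized solution $x$ satisfies $f(N)/F(x)\ge\ln n-\ln\ln n-2-o(1)$.*

*Proof.* Let $a$ be the least agent with $x_a>0$, and let $\mu=\mathbb E|X\setminus a|$. Feasibility requires $\psi_a(x)\ge0$. Note that $r\ge\sqrt n$, since $D(r)\le r^2$.

Suppose that $\mu\ge r+r^{2/3}$. By the Chernoff bound,
$$p:=\Pr\big[|X\setminus a|\le r\big]\le e^{-(\mu-r)^2/(2\mu)}\le e^{-r^{1/3}/4}.$$
By subadditivity, $\phi_a(X\cup a)\le f(\{a\})\le r$ always. Together with Lemma 3, this gives $\psi_a(x)\le pr-(1-p)/n$, which is negative for large $n$.

Hence, for large $n$, we have $\mathbb E|X|\le M:=r+r^{2/3}+1$. The variance of $|X|$ is also at most $M$. By (3),
$$F(x)\le\mathbb E\max\{r,|X|\}\le M+\sqrt M=r\big(1+O(n^{-1/6})\big).$$
The claim follows from the bound on $n/r$ in Lemma 4. ∎

## 6 Multiple budgets

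We now turn to local fairness. Groups are disjoint except in Section 6.4.

### 6.1 A polynomial lower bound for subadditive utilities

Let $k\ge3$ and $n=k^2$. There are $k$ groups, each an ordered copy of $[k]$. All costs are 1 and all budgets are $k$, so $N$ is affordable.

We perturb the potential of the function $|S|$. In every large set, two agents of one group will have Shapley values that either have opposite signs or differ by $2k$. Few agents will be affected in any one set, which keeps the utility close to additive.

**Colorings.** Call $q\ge 1$ *good* if there is a coloring $\chi_q$ of the $q$-subsets of $[k]$ by $\{0,1\}$ such that every $(q+1)$-subset contains $q$-subsets of both colors.

**Lemma 8.** *Every $q\ge2\log_2k$ is good. Moreover, there is an absolute constant $C$ such that every $q\ge C\log^*k$ is good.*

*Proof.* For $q\ge k$ there is nothing to prove. Otherwise let $q\ge2\log_2k$, and color uniformly at random. A given $(q+1)$-set is monochromatic with probability $p=2^{-q}\le k^{-2}$. It shares a $q$-subset with at most $d=(q+1)(k-q-1)\le k^2/4$ others. For $k\ge3$ we have $ep(d+1)\le1$, so the Lovász local lemma [1] gives the coloring.

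For the second claim, $q$ is good exactly when the Ramsey number $R_q(q+1,q+1)$ exceeds $k$. Pudlák, Rödl and Wesley [11] prove that this number is at least a tower of twos of height $q/4-O(1)$. ∎

**The construction.** Fix $r\ge2$ such that $r-1$ and $r$ are both good. (This $r$ is unrelated to that of Section 4.) For a subset $A$ of one group, define:

- $u(A)=\chi_{r-1}(A)$ if $|A|=r-1$, and $u(A)=0$ otherwise;
- for $|A|\ge r$, $\chi(A)$ is the color under $\chi_r$ of the $r$ smallest elements of $A$.

Group $j$ is *large* in $S$ if $|S_j|>r$, and *critical* if $|S_j|=r$. Let $h=h(S)$ be the first large group, or $k+1$ if there is none. Let $t=t(S)$ be the last critical group before $h$, or $0$ if there is none. With the convention $\chi(S_0)=\chi(S_{k+1})=0$, put
$$b(S)=\chi(S_h)\oplus\chi(S_t),\qquad \Psi(S)=2k\,b(S)+3\sum_{j=1}^k u(S_j),$$
where $\oplus$ is addition modulo 2.

Let $\Delta_i(S)=\Psi(S)-\Psi(S\setminus i)$ and $K=8kr$. The utility of a nonempty set is
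$$f(S)=|S|+3K+\sum_{i\in S}\Delta_i(S). \tag{4}$$

**Lemma 9.** *For nonempty $S$ we have $2K\le f(S)-|S|\le4K$. In particular, $f$ is nonnegative and subadditive. Its Shapley values are*
$$\phi_i(S)=1+\frac{3K}{|S|}+\Delta_i(S).$$

*Proof.* Removing an agent $i\in S_j$ leaves $b(S)$ unchanged in each of the following cases.

- If $j>h$, then the groups up to $h$ are untouched.
- If $j<h$ and $j\ne t$, then $|S_j|\le r$, so group $j$ is neither large nor critical after the removal. If it was critical before, then $j<t$. Thus $h$ and $t$ are unchanged.
- If $j=h$ and $i$ is not among the $r+1$ smallest elements of $S_h$, then the group stays large and keeps its $r$ smallest elements.

This leaves at most $2r+1$ agents whose removal can change $b$. Removing $i\in S_j$ can change $u(S_j)$ only if $|S_j|\in\{r-1,r\}$, and there are at most $kr$ such agents. Therefore
$$\Big|\sum_{i\in S}\Delta_i(S)\Big|\le2k(2r+1)+3kr\le K,$$
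which proves the first claim. For nonempty $S$ and $T$, it follows that
$$f(S\cup T)\le|S|+|T|+4K\le f(S)+f(T).$$

Finally, let $P(S)=|S|+3KH_{|S|}+\Psi(S)$, with $H_0=0$. Then $P(\emptyset)=0$ and
$$P(S)-P(S\setminus i)=1+\frac{3K}{|S|}+\Delta_i(S).$$
These differences sum to $f(S)$ by (4). By Lemma 1 they are the Shapley values. ∎

**Lemma 10.** *No set $S$ with $|S|\ge3K$ is locally feasible.*

*Proof.* Let $\beta=1+3K/|S|$, so that $1<\beta\le2$ and $\phi_i(S)=\beta+\Delta_i(S)$. Since $|S|>kr$, some group is large. Let $h=h(S)\le k$ and $t=t(S)$.

*Case 1: some group $j>h$ is critical.* Removing $i\in S_j$ does not change $b$, and $u(S_j)=0$. Hence
$$\Delta_i(S)=-3\chi_{r-1}(S_j\setminus i).$$
Both colors occur as $i$ ranges over $S_j$. So the group contains one agent with Shapley value $\beta>0$ and another with value $\beta-3<0$. No rate pays both of them at least 1.

*Case 2: no group after $h$ is critical.* For $i\in S_h$ we have $u(S_h)=u(S_h\setminus i)=0$, so
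$$\Delta_i(S)=2k\big(b(S)-b(S\setminus i)\big). \tag{5}$$
Let $A$ consist of the $r+1$ smallest elements of $S_h$. For $i\in A$, the $r$ smallest elements of $S_h\setminus i$ form $A\setminus i$. We claim that there is a bit $z$, independent of $i$, with
$$b(S\setminus i)=\chi_r(A\setminus i)\oplus z\qquad\text{for all }i\in A.$$

If $|S_h|\ge r+2$, the removal changes neither $h$ nor $t$, and we take $z=\chi(S_t)$.

If $|S_h|=r+1$, the removal makes group $h$ critical. Let $h'$ be the next large group of $S$ after $h$, or $k+1$ if there is none. Then $h(S\setminus i)=h'$. No group after $h$ is critical, so $t(S\setminus i)=h$. We take $z=\chi(S_{h'})$, which proves the claim.

Since $r$ is good, $b(S\setminus i)$ takes both values as $i$ ranges over $A$. If $b(S)=0$, then by (5) group $h$ contains agents with Shapley values $\beta>0$ and $\beta-2k<0$, and again no rate pays both.

If $b(S)=1$, then by (5) all Shapley values in $S_h$ are positive, and both $\beta$ and $\beta+2k$ occur. Paying the first of these agents her cost requires $\gamma_h\ge1/\beta\ge1/2$. The second then receives more than $k$, which is the entire budget of the group. ∎

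This proof does not use the sign of the rates, so it would apply even if negative rates were allowed.

**Lemma 11.** *The price of local fairness of (4) is at least $k/(56r)$.*

*Proof.* By Lemmas 9 and 10, a locally feasible set has utility at most $3K+4K=56kr$. The set $N$ is affordable, and $f(N)\ge k^2$. ∎

### 6.2 A nearly matching upper bound

**Lemma 12.** *For every subadditive function and disjoint groups, the price of local fairness is at most $6\sqrt n\,H_n$.*

*Proof.* Let $W$ be the largest utility of a locally feasible set, and let $q=\lceil2\sqrt n\rceil$. At most $\sqrt n/2$ groups have more than $q$ agents. For each such group $j$, Theorem 1 applied to that group alone gives $f(S^*_j)\le(4H_n+1)W$.

The rest of $S^*$ can be partitioned into at most $q$ sets, each with at most one agent per group. Let $U$ be one of them, with $f(U)>0$. By Lemma 5 with $\lambda=0$, some $S\subseteq U$ has $f(S)\ge f(U)/H_n$ and only positive Shapley values. Each agent of $S$ can be paid the whole budget of her group, so $S$ is locally feasible. Thus $f(U)\le H_nW$.

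By subadditivity,
$$f(S^*)\le\Big(\frac{\sqrt n}2(4H_n+1)+(2\sqrt n+1)H_n\Big)W\le6\sqrt n\,H_nW.\qquad∎$$

*Proof of Theorem 2.* The upper bound is Lemma 12. For square $n$, the lower bound is Lemma 11, with $r=O(\log^*n)$ from Lemma 8. For other $n$, take $k=\lfloor\sqrt n\rfloor$ and add a group of agents who never affect the utility. This changes no other agent's Shapley value. ∎

### 6.3 Submodular utilities

Let $f$ be submodular, and choose $S^*$ to be inclusion-minimal among the optimal unfair solutions. Then $f(S^*)>f(S^*\setminus i)$ for every $i\in S^*$. For $i\in T\subseteq T'\subseteq S^*$, submodularity gives
$$\phi_i(T)\ \ge\ \phi_i(T')\ \ge\ f(T')-f(T'\setminus i)\ >\ 0. \tag{6}$$
The first inequality follows by restricting a random order of $T'$ to $T$. The second is [3, Lemma 2].

Call a group *violated* if it has no rate satisfying (1). A violated group must contain a selected agent of positive cost, since otherwise any small rate works.

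Removing an agent from one group can cause another group to become violated. To control this, we rank agents by Shapley value per cost, where [3] uses marginal contribution per cost.

> **Algorithm 2: LOCAL-SIEVE**
>
> **Input:** an inclusion-minimal optimal unfair solution $S^*$.
>
> 1. Set $S\leftarrow S^*$.
> 2. While some group $j$ is violated, remove an agent $i\in S_j$ of positive cost that minimizes $\phi_i(S)/c_i$.
> 3. Let $L$ contain the last agent removed from each group that lost an agent.
> 4. Return the better of $S$ and $L$.

The final $S$ is locally feasible by construction. So is $L$, since it has at most one agent per group and its Shapley values are positive by (6).

**Lemma 13.** *For submodular $f$ and disjoint groups, the final sets satisfy $f(S^*)\le2f(S)+f(L)$. In a $\theta$-large market, $f(S^*)\le(2+\theta)f(S)$. If costs are uniform in each group, $f(S^*)\le2f(S)$.*

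*Proof.* Define the *loss* of a removed agent as the decrease in $f$ caused by her removal. The losses sum to $f(S^*)-f(S)$. Put $v_j=\sum_{i\in S_j}\phi_i(S)$, so that $\sum_jv_j=f(S)$.

Fix a group $j$ that lost an agent. Let $\ell$ be the last agent removed from it, let $T$ be the current set just before that removal, and put $\lambda=\phi_\ell(T)/c_\ell$. At $T$, the rate $1/\lambda$ covers every cost in the group, so it must exceed the budget. Since $T_j=S_j\cup\ell$ and $S\subseteq T$, inequality (6) gives
$$\lambda B_j<\sum_{i\in T_j}\phi_i(T)\le\lambda c_\ell+v_j,\qquad\text{so}\qquad \lambda(B_j-c_\ell)<v_j. \tag{7}$$

Suppose that $i\in G_j$ was removed when the current set was $T'\supseteq T$. By (6) and the removal rule, her loss is at most
$$\phi_i(T')\le c_i\,\frac{\phi_\ell(T')}{c_\ell}\le\lambda c_i. \tag{8}$$
The removed agents of group $j$ other than $\ell$ cost at most $B_j-c_\ell$ in total. By (7) and (8), their losses sum to at most $v_j$.

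It remains to bound the losses of the agents in $L$. By submodularity, each is at most that agent's marginal contribution to the members of $L$ removed after her. These marginal contributions telescope to $f(L)$. Hence $f(S^*)-f(S)\le f(S)+f(L)$.

In a $\theta$-large market, $c_\ell\le\theta(B_j-c_\ell)$. By (7) and (8), the loss of $\ell$ is then at most $\theta v_j$, which gives the second claim.

Finally, (7) implies $v_j>0$, so $S_j\ne\emptyset$. With uniform costs in the group, all its removed agents, including $\ell$, therefore cost at most $B_j-c_\ell$. Their losses sum to at most $v_j$, which gives the third claim. ∎

The randomized guarantee follows from an equilibrium argument, similar to those used for one budget in [2].

**Lemma 14.** *For submodular $f$ and disjoint groups, there is a locally feasible randomized solution $x$ with $f(S^*)\le2F(x)$.*

*Proof.* Discard the agents outside $S^*$ and any groups that become empty. For $x\in[0,1]^{S^*}$, put
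$$\lambda_j(x)=\frac1{B_j}\sum_{i\in G_j}x_i\psi_i(x).$$
Consider the continuous map that sends each $x_i$, for $i\in G_j$, to the point of $[0,1]$ nearest to $x_i+\psi_i(x)-\lambda_j(x)c_i$. By Brouwer's theorem it has a fixed point $x$. At this point,
$$x_i>0\ \Rightarrow\ \psi_i\ge\lambda_jc_i,\qquad\qquad x_i<1\ \Rightarrow\ \psi_i\le\lambda_jc_i.$$

Every $\psi_i$ is positive by (6). If $\lambda_j$ were zero, then $x_i=0$ throughout $G_j$, contradicting the second implication. So the rate $1/\lambda_j$ is well defined. It spends exactly $B_j$, and by the first implication it pays each $i$ at least $x_ic_i$.

By submodularity and (6),
$$f(S^*)-f(X)\le\sum_{i\in S^*\setminus X}\phi_i(X\cup i).$$
The event $i\notin X$ is independent of $X\cup i$. Taking expectations and using the second implication gives
$$f(S^*)-F(x)\le\sum_{i\in S^*}(1-x_i)\psi_i\le\sum_j\lambda_jB_j=F(x).\qquad∎$$

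The constants 3 and 2 cannot be lowered even for one group [3].

### 6.4 Overlapping groups

When groups overlap, each agent still receives one payment, which must be proportional to her Shapley value within every group containing her. Adding one group to the global fairness example of [3, Lemma 14] refutes the conjecture in this setting.

**Lemma 15.** *With overlapping groups, the price of local fairness can be $n$ for an additive function.*

*Proof.* Let $f(S)=|S|$ and $c_i=i$. Each singleton $\{i\}$ is a group with budget $i$, and $N$ is a group with budget $n^2$. The set $N$ is affordable. A selected agent $i$ must be paid exactly $i$, while fairness in the group $N$ forces all selected agents to be paid equally. So at most one agent can be selected. ∎

Lemmas 13, 14 and 15 prove Theorem 3.

## 7 Discussion and Open Questions

For submodular utilities, the worst-case price of fairness is 3 whether there is one budget or many disjoint ones. For general subadditive utilities, it is logarithmic with one budget and about $\sqrt n$ with many.

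Two quantitative gaps remain. With one budget, we determine the leading constant only when the optimal solution uses a vanishing fraction of the budget. In general the constant lies between 1 and 4. With many budgets, our bounds differ by a factor of $O(\log n\log^*n)$.

Both constructions produce negative Shapley values, and so depend on non-monotonicity. Our upper bounds apply to monotone subadditive utilities, but we do not claim that they are tight there. In particular, we do not know whether the price of local fairness is bounded for monotone XOS utilities and disjoint groups.

## References

[1] Alon, N. and Spencer, J. H. (2016). *The Probabilistic Method*, 4th edition. Wiley.

[2] Anagnostides, I., Bhawalkar, K., Liaw, C., Mehta, A., Paes Leme, R., Teng, Y., Velegkas, G., and Zheng, W. (2026). Compensation design. arXiv:2607.14438.

[3] Balkanski, E. and Singer, Y. (2015). Mechanisms for fair attribution. In *ACM Conference on Economics and Computation*.

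[4] Casajus, A. (2014). Potential, value, and random partitions. *Economics Letters*, 125(2):164–166.

[5] Casajus, A., Funaki, Y., and Huettner, F. (2024). Random partitions, potential, value, and externalities. arXiv:2402.00394.

[6] Cole, R. and Vishkin, U. (1986). Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control*, 70(1):32–53.

[7] Dobzinski, S. and Ovadia, S. (2017). Combinatorial cost sharing. In *ACM Conference on Economics and Computation*. arXiv:1704.08480.

[8] Feldman, M., Gal-Tzur, Y., Ponitka, T., and Schlesinger, M. (2026). Equal-pay contracts. arXiv:2601.15478.

[9] Hart, S. and Mas-Colell, A. (1989). Potential, value, and consistency. *Econometrica*, 57(3):589–614.

[10] Moulin, H. and Shenker, S. (2001). Strategyproof sharing of submodular costs: budget balance versus efficiency. *Economic Theory*, 18(3):511–533.

[11] Pudlák, P., Rödl, V., and Wesley, W. J. (2024). A lower bound on the Ramsey number $R_k(k+1,k+1)$. arXiv:2412.16637.

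[12] Roughgarden, T. and Sundararajan, M. (2009). Quantifying inefficiency in cost-sharing mechanisms. *Journal of the ACM*, 56(4).

[13] Shapley, L. S. (1953). A value for $n$-person games. *Contributions to the Theory of Games*, 2:307–317.
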